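# The Round Cost of Dense Gap Rewards in Single-Minded Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning has been proposed as a way to shorten iterative combinatorial auctions. On its multi-item benchmarks, FastCombo (Paul Tosta, Arnold, and Brero 2026) is trained on the discounted sum of normalized clearing gaps, as a stand-in for the number of rounds. We study how many rounds a policy needs when it optimizes this reward perfectly. We construct a market with $n$ single-minded bidders, interval bundles, and independent uniform values that can be cleared exactly in $O(\log n)$ expected rounds. In this market, for every discount $\gamma\in[0,1]$, every reward-optimal policy needs $\tilde\Omega(\sqrt n+(1-\gamma)n)$ expected rounds to reach a gap of one. We prove a matching upper bound, up to logarithmic factors, for approximate clearing by every reward-optimal policy. It assumes that values range over a box of clearable profiles, that the prior density and reward normalization vary by a bounded factor, and that training episodes end only at exact clearing. In this class, a fixed discount below one leaves the near-linear worst case of one-step pricing in place, and removing the discount gives only a quadratic improvement.

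## 1 Introduction

An iterative combinatorial auction looks for prices that support an efficient allocation by quoting item prices and collecting demand. Bidders must deliberate after every quote, so designers try to keep the number of quotes small (Parkes 2006). Bayesian auctions do this by choosing each price vector to optimize a one-step score under a posterior over values (Brero and Lahaie 2018; Brero, Lahaie, and Seuken 2019).

Paul Tosta, Arnold, and Brero (2026) point out that a one-step score ignores what a query teaches. They give a one-item prior with $K$ profiles on which maximizing the immediate clearing probability takes $(K+2)/3$ expected rounds, although $\lceil\log_2(K+1)\rceil$ suffice. Their remedy, FastCombo, learns a policy from whole auction trajectories. On its multi-item benchmarks, each round is charged its normalized clearing gap, with discount $\gamma=.99$. The authors describe this reward as a surrogate for the round count, and they leave broader round savings and scaling open.

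We ask how far better training can take this approach. We grant the learner the true prior, an unrestricted policy class, and exact optimization, and we keep only the reward.

Our first result is an exponential separation. We give a market with $n$ bidders and independent uniform values that can be cleared in $O(\log n)$ expected rounds, while every reward-optimal policy needs
$$\tilde\Omega\big(\sqrt n+(1-\gamma)n\big).$$
Tildes hide logarithmic factors. A query that is informative about many bidders also creates heavy overdemand, and the reward charges more for that overdemand than for a long delay.

Our second result shows that this rate is the worst possible, up to logarithmic factors, among *regular* markets. These are markets in which clearing prices always exist and both the prior density and the normalization vary by a bounded factor over a box of values. If training episodes end only at exact clearing, every reward-optimal policy reaches gap $\varepsilon$ in such a market within $\tilde O(\sqrt n+(1-\gamma)n)$ expected rounds. The bundles are arbitrary and the values may be correlated.

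## 2 Preliminaries

We use the auction model of Paul Tosta et al. (2026). There are $m$ items and $n$ bidders. Bidder $i$ wants a public nonempty bundle $S_i$ and has a private value $v_i$ for it. The profile $v$ is drawn once from a known prior $F$. Prices lie in $[0,P]^m$, where $P$ is at least every possible value. Write $p(S)=\sum_{j\in S}p_j$ and $z_+=\max\{z,0\}$.

In round $t$, a possibly randomized policy posts $p_t$ and observes each bidder's demand $y_i(p_t)=\mathbf 1\{v_i\ge p_t(S_i)\}$. Let $W^\star(v)$ be the largest total value of bidders with disjoint bundles. The *clearing gap* is
$$G(p;v)=\sum_i\big(v_i-p(S_i)\big)_+ +\sum_jp_j-W^\star(v)\ \ge 0 .$$
A profile is *clearable* if some price vector has zero gap. Let $\tau_\varepsilon$ be the first round with $G(p_t;v)\le\varepsilon$.

**The gap reward.** A training episode ends at round $\tau_{\varepsilon_0}$, for a training tolerance $\varepsilon_0\ge0$. The expected cost of round $t$ and the discounted cost from round $t$ onward are
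$$c_t(\pi)=\mathbb E\big[\mathbf 1\{t\le\tau_{\varepsilon_0}\}\,w(v)\,G(p_t;v)\big],\qquad U_t(\pi)=\sum_{t'\ge t}\gamma^{t'-t}c_{t'}(\pi).$$
FastCombo uses the weight $w(v)=1/G(0;v)$. Our results hold for this weight and for $w\equiv1$. FastCombo also bootstraps with a critic at its round limit, so we study the infinite-horizon return that the critic estimates.

For $\alpha\ge1$, a policy $\pi$ is *$\alpha$-optimal* if $U_t(\pi)\le\alpha\,U_t(\pi')$ for every $t$ and every policy $\pi'$ that agrees with $\pi$ before round $t$. A $1$-optimal policy is *gap-optimal*. For $\gamma>0$, the gap-optimal policies in the markets below are exactly the minimizers of $U_1$. For $\gamma=0$, they are the one-step rules that minimize the posterior expected weighted gap. Such policies exist: decision trees of prices form a compact space, and each $c_t$ is lower semicontinuous on it when $F$ has a density.

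**Regular markets.** A market is *$\Lambda$-regular* if:

1. $F$ is supported on a box, where its density $f$ satisfies $\frac{\sup f}{\inf f}\cdot\frac{\sup w}{\inf w}\le\Lambda$;
2. every profile in that box is clearable.

## 3 The Cost of the Gap Reward

One family of markets is slow for all discounts at once.

**Theorem 1 (Gap-optimal policies can be exponentially slow).** *There is a constant $c>0$ with the following property. For every sufficiently large $N$ and $n=N\lceil8\ln N\rceil$, there is a $2$-regular market with $n$ bidders, fewer than $n$ items, price cap $P=n$, interval bundles, and independent uniform values, in which:*

*(a) some policy reaches zero gap in $O(\log n)$ expected rounds;*

*(b) for all $\gamma,\varepsilon_0\in[0,1]$, every gap-optimal policy satisfies, with probability at least $1/2$,*
$$\tau_1\ \ge\ c\left(\frac{\sqrt n}{\log^2n}+\frac{(1-\gamma)n}{\log n}\right);$$

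*(c) for all $\gamma,\varepsilon_0\in[0,1]$ and $\alpha\ge1$, every $\alpha$-optimal policy satisfies $\tau_1\ge c\sqrt n/(\alpha\log^2n)$ with probability at least $1/2$.*

In the construction, $N$ competing schedules each divide a line of items among $O(\log n)$ bidders. Clearing requires pushing many bidders' prices a constant distance below their highest possible values. Advancing all of them by $\delta$ creates an expected gap of order $n\delta^2$, whereas waiting costs only $O(\log n)$ per round. Finishing in $T$ rounds therefore costs a total premium of order $n/T$. An undiscounted learner balances this premium against the cost of delay at $T\approx\sqrt n$. A discounted learner never pays a total premium above $O(\log n)/(1-\gamma)$. Appendix A.4 contains the proof.

The same market is slow for the Bayesian baseline at finite precision.

**Proposition 2 (The Bayesian one-step rule).** *Take the market of Theorem 1, with exact posteriors and exact-clearing feedback, and let $0<\lambda\le1/2$. Every policy that maximizes $\mathbb E[e^{-\lambda G(p;v)}\mid\text{history}]$ in each round has $\tau_1=\Omega\big(\min\{n,\sqrt{n/\lambda}\}/\log n\big)$ with probability at least $1/2$.*

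Paul Tosta et al. rescale the largest value to $10$ and use precision one, which corresponds to $\lambda\approx10/n$ here. With their parameter choices, both the one-step score and the sequential reward lead to $\Omega(n/\log n)$ rounds. The undiscounted unit cost per query, which they also formulate, does not have this defect: its optimum minimizes expected rounds.

## 4 A Matching Guarantee

A discounted learner might conceivably settle for a small gap indefinitely. The next theorem rules this out in regular markets. It also shows that Theorem 1(b) cannot be strengthened there by more than logarithmic factors.

**Theorem 3 (Rounds used by gap-optimal policies).** *Consider a $\Lambda$-regular market with training tolerance $\varepsilon_0=0$. Let $\gamma\in[0,1]$, $0<\varepsilon\le P$, and $L=\log(2nmP/\varepsilon)$. Every gap-optimal policy satisfies*
$$\mathbb E[\tau_\varepsilon]=O\Big(\min\big\{nL,\ \sqrt n\,L^2+(1-\gamma)\,nL^3\big\}\Big),$$
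*where the implied constant depends only on $\Lambda$.*

Fix $\Lambda\ge2$ and $\varepsilon_0=0$, and consider regular markets with at most $n$ bidders and with $m$ and $P$ polynomial in $n$. Theorems 1 and 3 show that the worst-case expected time for a gap-optimal policy to reach gap one is
$$\tilde\Theta\big(\sqrt n+(1-\gamma)n\big),\qquad\text{uniformly in }\gamma\in[0,1].$$

The proof compares the optimal policy with two continuations. The first minimizes the next expected gap, which removes an $\Omega(1/n)$ fraction of the gap per round. The second experiments on purpose. For any $J$ above a constant multiple of $\sqrt n$, it makes logarithmically many queries whose expected gaps exceed the current one by an $O(n/J^2)$ fraction. It then removes an $\Omega(1/J)$ fraction of the gap.

The second continuation chooses its queries from a regularized problem on about $J$ simulated profiles. Adding the true profile as one more sample barely moves the solution, so the simulation predicts which values need testing. Appendices A.1–A.3 give the details.

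## 5 Related Work

The closest result is Proposition 1 of Paul Tosta et al. (2026). It separates greedy clearing from optimal querying for two bidders with correlated values. Their Theorem 2 treats the finite-precision score of Brero et al. (2019) on three profiles. Neither analyzes the gap reward, and we know of no earlier round bound for policies that optimize it. Paes Leme and Wong (2020) find clearing prices with polynomially many aggregate demand queries by cutting planes. They design the price sequence directly, whereas ours is dictated by a reward.

Changing a reward can change the optimal policy (Ng, Harada, and Russell 1999), and a discounting seller may experiment too little to learn demand (Rothschild 1974). Kleinberg and Leighton (2003) show that asymmetric losses favor cautious price search over bisection. Rosenberg, Solan, and Vieille (2009) bound the total one-step loss that a discounted optimizer accepts in order to experiment. Inequality (10) below is a version of their bound.

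Conflicts between cumulative loss and identification speed are also known for bandits (Bubeck, Munos, and Stoltz 2008; Qin and Russo 2024; Brukhim et al. 2025). Our contribution is to determine the size of this conflict for the clearing gap, as a function of market size and discount.

The proof of Lemma 6 borrows two ideas: the stability of regularized optimization (Bousquet and Elisseeff 2002), and the treatment of the true instance as one more exchangeable sample, as in the sampling lemma of Gärtner and Welzl (2001).

## 6 Scope and Limitations

The results concern the training objective and are asymptotic. They do not predict the behavior of a trained network on ten-bidder benchmarks, where FastCombo also selects checkpoints by clearing rate. Theorem 1(c) requires approximate optimality from every round onward. When $\gamma<1$, a nearly optimal initial return alone says little about late rounds.

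The lower bounds allow any training tolerance in $[0,1]$. The upper bound assumes tolerance zero, because an approximate-clearing signal can make the posterior's support nonrectangular. It does not cover Gaussian priors or boxes that contain unclearable profiles. We have not optimized the logarithmic factors.

## 7 Conclusion

In regular markets with exact termination, optimizing the clearing gap over whole trajectories takes $\tilde\Theta(\sqrt n+(1-\gamma)n)$ rounds in the worst case. The lower bound is attained in a market that can be cleared in logarithmically many rounds. Optimizing the gap reward more accurately cannot recover that difference.

## A Theoretical Details

### A.1 Clearing Gap and One-Step Prices

We write $G(p)$ for $G(p;v)$. Subtracting the welfare of a feasible allocation $X\in\{0,1\}^n$ term by term gives the standard decomposition
$$G(p)=\min_X\Big\{\sum_{i:\,X_i\ne y_i(p)}|v_i-p(S_i)|+\sum_{j\text{ unsold by }X}p_j\Big\}.\tag{1}$$

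A probability measure $\nu$ on a box in $[0,P]^n$ is *$\Lambda$-flat* if its density varies by a factor of at most $\Lambda$. Its density and marginal densities are then within a factor $\Lambda$ of the uniform ones. Demand reports restrict $\nu$ to a smaller box, which preserves flatness. We write $\sigma_i$ for the side lengths of the current box.

**Lemma 4.** *Let $\nu$ be $\Lambda$-flat, let $q$ minimize $\mathbb E_\nu G$, and put $x_i(p)=\nu(v_i\ge p(S_i))$. Then $\sum_{i:j\in S_i}x_i(q)\le1$ for each item $j$, with equality if $q_j>0$. Moreover, for every price vector $p$,*
$$\mathbb E_\nu G(p)-\mathbb E_\nu G(q)\ \ge\ \frac1{2\Lambda}\sum_i\sigma_i\big(x_i(p)-x_i(q)\big)^2 .$$

*Proof.* The function $\psi_i(z)=\mathbb E_\nu(v_i-z)_+$ is convex, and its derivative $-\nu(v_i\ge z)$ is $(\Lambda/\sigma_i)$-Lipschitz. The $j$th partial derivative of $\mathbb E_\nu G$ is $1-\sum_{i:j\in S_i}x_i(p)$. It equals one at $p_j=P$, so $q_j<P$. The first claim is now the first-order optimality condition.

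A convex function on $\mathbb R$ with $K$-Lipschitz derivative satisfies
$$\psi(z)-\psi(z')-\psi'(z')(z-z')\ge\frac{(\psi'(z)-\psi'(z'))^2}{2K}.$$
Apply this to each $\psi_i$, sum over $i$, and use $\nabla\mathbb E_\nu G(q)\cdot(p-q)\ge0$. ∎

A *state* is a pair $(\nu,p)$ in which $\nu$ is $\Lambda$-flat on a box of clearable profiles and $y(p)$ is almost surely constant. Its *gap* is $g=\mathbb E_\nu G(p)$. After any further query, the new posterior and the queried price again form a state. Set
$$\rho_0=\frac1{2\Lambda n+\Lambda^2+1}.$$

**Lemma 5.** *In every state, $\min_q\mathbb E_\nu G(q)\le(1-\rho_0)g$.*

*Proof.* Let $q$ attain the minimum $\phi$. Put
$$z_i=q(S_i),\qquad x_i=x_i(q),\qquad f_i=\min\{x_i,1-x_i\},\qquad D=\sum_i\sigma_if_i^2.$$
Since $x_i(p)\in\{0,1\}$, Lemma 4 gives $D\le2\Lambda(g-\phi)$.

We first show that $x$ is a mixture of feasible allocations. Set $v_i^\circ=z_i$ if $0<x_i<1$. Otherwise let $v_i^\circ$ be the midpoint of bidder $i$'s interval. Then $v^\circ$ is interior to the box. By Lemma 4 and complementary slackness, $x$ is optimal for the fractional allocation problem at $v^\circ$.

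Each vertex of the optimal face is the unique fractional optimum at some profile arbitrarily close to $v^\circ$. That profile is clearable, so weak duality shows that it has an integral fractional optimum. The vertex is therefore integral. Hence $x=\mathbb E X$ for a random feasible allocation $X$. By Lemma 4, $X$ always sells every item with $q_j>0$.

Fix a realization of $X$, and let $B$ be the set of bidders for which $X_i$ differs from the more likely response to $q$, with ties broken in advance. Thus $\Pr(i\in B)=f_i$. Consider bidder $i$'s expected term in (1) at prices $q$:

- If $i\notin B$, the term is at most $\int_0^{f_i}\Lambda\sigma_iu\,du=\Lambda\sigma_if_i^2/2$, because the marginal density is at least $1/(\Lambda\sigma_i)$.
- If $i\in B$, then $f_i>0$, so $z_i$ lies in the bidder's interval and the term is at most $\sigma_i$.

Finally,
$$\sum_{i\in B}\sigma_i\le\Big(\sum_{i\in B}\sigma_if_i\Big)\Big(\sum_{i\in B}\frac1{f_i}\Big).$$
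The two factors have expectations $D$ and at most $n$. By Cauchy–Schwarz, $\mathbb E\sqrt{\sum_{i\in B}\sigma_i}\le\sqrt{nD}$, so some realization has $\sum_{i\in B}\sigma_i\le nD$. Using it in (1) gives
$$\phi\le(n+\Lambda/2)D\le(2\Lambda n+\Lambda^2)(g-\phi),$$
which rearranges to the claim. ∎

### A.2 Informative Queries with Small Gaps

**Lemma 6.** *Consider a state with gap $g>0$. Let $J\ge8\Lambda\sqrt n$ and $r\ge1$ be integers with $2^r\ge64\Lambda^3JnmP/g$. There is a randomized procedure of $r+2$ rounds such that:*

- *each of the first $r+1$ prices has expected gap at most $(1+\Lambda^2n/J^2)\,g$;*
- *the last price has expected gap at most $\big(1-\frac1{64\Lambda^2J}\big)g$.*

*Proof.* Let $\mathbb E_0$ denote expectation when $v$ is uniform on the box. Put $M=\mathbb E_0G(p)$, so that $g/\Lambda\le M\le\Lambda g$.

**Step 1: slack coordinates.** Let $y$ be the almost sure response to $p$. Bidder $i$'s *slack* $s_i=(2y_i-1)(v_i-p(S_i))$ ranges over an interval $[b_i,b_i+\sigma_i]$ with $b_i\ge0$. For a price vector $q$, define
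$$\delta_i(q)=(2y_i-1)\big(q(S_i)-p(S_i)\big),\qquad\theta(q)=\sum_j(p_j-q_j)+\sum_iy_i\delta_i(q).$$
Posting $q$ reveals, almost surely, whether $s_i\ge\delta_i(q)$. Direct substitution gives
$$G(q)=G(p)-\theta(q)+\sum_i(\delta_i(q)-s_i)_+ .$$
For $a\in\mathbb R_+^n$, let
$$\Gamma(a)=\max_{q\in[0,P]^m}\Big\{\theta(q)-\sum_i(\delta_i(q)-a_i)_+\Big\},$$
and let $q_a$ be a maximizer. The function $\Gamma$ is continuous, concave, and nondecreasing. Taking $q=p$ shows that it is nonnegative. Since $(\delta_i-s_i)_+\le(\delta_i-a_i)_++(a_i-s_i)_+$,
$$G(q_a)\le G(p)-\Gamma(a)+\sum_i(a_i-s_i)_+ .\tag{2}$$

Every profile in the box is clearable, so $\Gamma(s)=G(p)$ throughout the box. Put $\tilde s_i=\min\{s_i,b_i+M\}$. Apply (1) to the profile with slacks $\tilde s$. Its minimizing allocation either pays for a truncated coordinate, at a cost of at least $M$, or costs the same as under $s$. Hence
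$$\Gamma(\tilde s)\ge\min\{\Gamma(s),M\}.\tag{3}$$

Marginals of log-concave functions are log-concave (Prékopa 1973). Since $\Gamma$ is concave, $Q(t)=\Pr_0(\Gamma(s)\ge t)$ is therefore log-concave, with $Q(0)=1$. Thus $Q(t+t')\le Q(t)Q(t')$. Integrating over $t,t'\ge0$ gives $\mathbb E_0\Gamma(s)^2\le2M^2$. Since $\min\{z,M\}\ge z-z^2/(4M)$, we obtain
$$\mathbb E_0\min\{\Gamma(s),M\}\ge M/2.\tag{4}$$

**Step 2: a stable target.** Write $\|u\|^2=\sum_iu_i^2/\sigma_i$ and
$$\Phi(a)=\min\{\Gamma(a),M/J\}-\frac J{2n}\|a-b\|^2 .$$
Let $s^1,s^2,\dots$ be independent uniform slack vectors. Let $a^j$ maximize $\Phi$ subject to $b\le a\le\min\{s^1,\dots,s^j\}$, coordinatewise, and put $H_j=\mathbb E\Phi(a^j)$. The sequence $H_j$ is nonincreasing and at most $M/J$. Since $\Phi(a^j)\ge\Phi(b)\ge0$,
$$\|a^j-b\|^2\le2nM/J^2.\tag{5}$$

The minimum of $2J$ copies of $s_i-b_i$ exceeds $t$ with probability at least $1-2Jt/\sigma_i$. It thus stochastically dominates $(s_i-b_i)/(2J)$. The coordinates are independent, so we can couple the samples with a uniform $s$ for which $b+(\tilde s-b)/(2J)$ is feasible for $a^{2J}$.

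At this point, concavity and (3) bound the first term of $\Phi$ below by $\min\{\Gamma(s),M\}/(2J)$. The penalty is at most $M/(8J)$, because $(\tilde s_i-b_i)^2\le\sigma_iM$. By (4),
$$H_{2J}\ge M/(8J).$$

Choose $j\in\{J,\dots,2J-1\}$ with $H_j-H_{j+1}\le M/J^2$. The point $a^{j+1}$ is feasible for the problem defining $a^j$, so strong concavity gives $\Phi(a^j)-\Phi(a^{j+1})\ge\frac J{2n}\|a^j-a^{j+1}\|^2$. Therefore
$$\mathbb E\|a^j-a^{j+1}\|^2\le\frac{2nM}{J^3},\qquad\mathbb E\,\Gamma(a^{j+1})\ge\frac M{8J}.\tag{6}$$

**Step 3: the first $r+1$ queries.** Simulate $s^1,\dots,s^j$, and set $a=a^j$ and $\delta_i=\delta_i(q_a)$. We have
$$a_i\le\max\{b_i,\delta_i\}.\tag{7}$$
Otherwise a small decrease in $a_i$ would reduce the penalty without reducing $\Gamma$.

Post $p+2^{-l}(q_a-p)$ for $l=0,\dots,r$. By (2) and convexity of $G$, each of these prices has gap at most $G(p)+\sum_i(a_i-s_i)_+$. Given $a$, the last sum has uniform expectation $\|a-b\|^2/2$, which is at most $nM/J^2$ by (5). Its expectation under $\nu$ is therefore at most $\Lambda^2ng/J^2$. This proves the first claim.

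**Step 4: the last query.** For the analysis, let the true slack vector $s$ serve as $s^{j+1}$. Define
$$\bar a=\mathbb E_0\big[a^{j+1}\mid s^1,\dots,s^j,\text{ responses}\big].$$
This depends only on information available to the procedure. Post $q_{\bar a/2}$. Concavity, $\Gamma(0)\ge0$, and (6) give
$$\mathbb E_0\Gamma(\bar a/2)\ge M/(16J).$$

It remains to bound the terms $(\bar a_i/2-s_i)_+$ in (2). Under the uniform law, given the simulated samples and the responses, $s_i$ is uniform on an interval $[\ell_i,u_i]$. Since $a^{j+1}\le s$, we have $\bar a_i\le u_i$. If $u_i\le2\ell_i$, the term is zero. This covers every interval lying between consecutive thresholds $2^{-l}\delta_i$. When $u_i>2\ell_i$, two cases remain.

- *The interval lies below all thresholds.* Then the term is at most $u_i\le2^{-r}\delta_i\le2^{-r}mP$.
- *The interval lies above all thresholds.* Then $u_i=b_i+\sigma_i$ and $u_i-\ell_i>\sigma_i/2$. Also $\ell_i\ge a_i$, by (7). The conditional expectation of the term is at most
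$$\frac{(\bar a_i-\ell_i)_+^2}{2(u_i-\ell_i)}\le\frac{(\bar a_i-a_i)^2}{\sigma_i}.$$

By Jensen's inequality and (6), $\mathbb E_0\|\bar a-a\|^2\le2nM/J^3$. Both $\Gamma(\bar a/2)$ and the terms just bounded are nonnegative, so passing from the uniform law to $\nu$ changes each expectation by a factor of at most $\Lambda$. By (2),
$$\mathbb E_\nu G(q_{\bar a/2})\le g-\frac M{16\Lambda J}+\frac{2\Lambda nM}{J^3}+\Lambda2^{-r}nmP\le g-\frac M{32\Lambda J}+\frac g{64\Lambda^2J}.$$
Substituting $M\ge g/\Lambda$ proves the second claim. ∎

### A.3 Proof of the Matching Guarantee

The *cost* of a continuation from a state is its expected discounted sum of gaps under $\nu$, with its first round undiscounted.

**Lemma 7.** *From every state with gap $g$, some continuation costs at most $g/(1-\gamma+\rho_0)$.*

*Furthermore, let $0<\zeta\le P$ and $R=\lceil\log_2(2^{17}\Lambda^7n^2mP/\zeta)\rceil$. There is $\rho\in[\rho_0,1]$, independent of the state, with $1/\rho=O_\Lambda(\sqrt nR+(1-\gamma)nR^2)$, such that some continuation costs at most*
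$$\frac g{1-\gamma+\rho}+\frac\zeta{\rho_0}.$$

*Proof.* Repeating Lemma 5 costs at most
$$\sum_{t\ge0}\gamma^t(1-\rho_0)^{t+1}g\le\frac g{1-\gamma+\rho_0}.$$
If $(1-\gamma)R>1/2$, this also proves the second claim, with $\rho=\rho_0$.

Otherwise set
$$J=\big\lceil8\Lambda\sqrt n+512\Lambda^4(1-\gamma)Rn\big\rceil,\qquad\eta=\frac1{64\Lambda^2J},\qquad\beta=\frac{\Lambda^2n}{J^2}.$$
Then $J\le265\Lambda^4n$, $\beta\le1$, and $\beta(1-\gamma)\le\eta/(8R)$. Lemma 6 applies with $r=R-2$ in every state whose gap is at least $\zeta$.

Run that procedure in phases of $R$ rounds until a phase would start with gap below $\zeta$. Then switch to repeating Lemma 5, which adds at most $\zeta/\rho_0$. Each round of phase $z=0,1,\dots$ contributes an expected gap of at most $(1+\beta)(1-\eta)^zg$.

Let $S=\sum_{t<R}\gamma^t\le R$. Since $\gamma^R\ge1/2$, the phases cost at most
$$\frac{(1+\beta)gS}{1-\gamma^R(1-\eta)}=\frac{(1+\beta)g}{1-\gamma+\eta\gamma^R/S}\le\frac{(1+\beta)g}{1-\gamma+\eta/(2R)}\le\frac g{1-\gamma+\eta/(8R)}.$$
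Take $\rho=\max\{\rho_0,\eta/(8R)\}$ and use the corresponding continuation. ∎

*Proof of Theorem 3.* Rescale $w$ so that $\nu=wF$ is a probability measure. Then $\nu$ is $\Lambda$-flat and $w\ge1/\Lambda$.

Ties have probability zero. By (1), exact clearing therefore occurs precisely when the demanding bidders form a feasible allocation that sells every positively priced item. The clearing signal thus adds nothing to the demand reports. We may regard a finished episode as repeating its last price at zero cost. Then $c_t=\mathbb E_\nu G(p_t)$, and the $\nu$-posterior after round $t$ forms a state together with $p_t$.

Apply Lemma 7 after round $t$ with $\zeta=\varepsilon\rho_0^3$, so that $R=O(L)$. Averaging over histories and using gap-optimality gives
$$U_{t+1}\le\frac{c_t}{1-\gamma+\rho_0},\qquad U_{t+1}\le\frac{c_t}{1-\gamma+\rho}+\frac\zeta{\rho_0}.$$
Since $U_t=c_t+\gamma U_{t+1}$, it follows that
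$$(1+\rho_0)U_{t+1}\le U_t,\qquad(1+\rho)U_{t+1}\le U_t+2\zeta/\rho_0 .$$
Posting zero prices and then repeating Lemma 5 shows that $U_1\le2nP/\rho_0$. The second recursion therefore gives, for some $T=O(L/\rho)$,
$$U_{T+1}\le(1+\rho)^{-T}U_1+\frac{2\zeta}{\rho\rho_0}\le3\varepsilon\rho_0 .$$
The first recursion then gives $\sum_{t>T}c_t\le\sum_{t>T}U_t\le6\varepsilon$. By Markov's inequality, $\Pr_F(G(p_t)>\varepsilon)\le\Lambda c_t/\varepsilon$. Hence $\mathbb E[\tau_\varepsilon]\le T+1+6\Lambda$. The theorem follows from $\rho\ge\rho_0$ and the bound on $1/\rho$ in Lemma 7. ∎

### A.4 Proof of the Separation

**The market.** Let $k=\lceil8\ln N\rceil$, $n=Nk$, $m=(k-1)N+1$, and $P=n$. For $h\in[N]$ and $l\in[k]$, bidder $(h,l)$ wants
$$S_{h,l}=\{j\in[m]:\ h+(l-2)N<j\le h+(l-1)N\}.$$
The $k$ bidders with first index $h$ form *schedule* $h$, and their bundles partition the items. Each item $j<m$ is the last item of exactly one bundle. Values are
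$$v_i=k|S_i|-\xi_i,$$
with the $\xi_i$ independent and uniform on $[0,1]$. Let $\mu\le k$ be the smallest total of $\xi$ over a schedule.

Different schedules have different interior endpoints, so an allocation that sells every item is a whole schedule. Any other allocation is worth at most $k(m-1)$. Hence $W^\star=km-\mu$.

For prices $p$, define the *rebates* $d_i=k|S_i|-p(S_i)$. Bidder $i$ demands exactly when $\xi_i\le d_i$. The rebates on every schedule have the same total $\theta=km-\sum_jp_j$, and
$$G(p)=\sum_i(d_i-\xi_i)_+-\theta+\mu .\tag{8}$$
In particular, the *flat price* $p\equiv k$ has gap $\mu\le k$. Every price has gap at most $2n^2$.

Conversely, any nonnegative rebates with a common schedule total $\theta\le k$ can be posted. Let $C_0=0$ and $C_m=\theta$. For $1\le j<m$, let $C_j=d_{h,1}+\dots+d_{h,l}$, where $S_{h,l}$ is the bundle ending at $j$. Then the prices $p_j=k-C_j+C_{j-1}\in[0,2k]$ produce these rebates.

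Take $d=\xi$ on a best schedule, and scale $\xi$ down to total $\mu$ on each other schedule. By (8), these rebates clear the market, so every profile is clearable.

Finally, $G(0)$ lies between $(N-1)k(m-1)$ and $(N-1)km$. After rescaling, either choice of weight satisfies $1\le w\le1+2/n$. The market is therefore $2$-regular.

*Proof of Theorem 1(a).* In one round, offer each bidder with $l\ne1$ the midpoint of its current interval for $\xi_i$. Use the rebates at position $1$ to bring every schedule total to $k$. In the next round, let position $2$ absorb the remainder instead. After $j$ such pairs of rounds, all intervals have length at most $2^{-j}$.

After each pair, check whether some schedule's upper bounds have a total $\theta$ that is at most every other schedule's total of lower bounds. If so, offer those upper bounds on that schedule. On each other schedule, offer the lower bounds scaled down to total $\theta$. By (8), the gap is zero.

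The check succeeds once the two smallest schedule totals of $\xi$ differ by at least $2k2^{-j}$. The difference of two schedule totals has density at most one. The check therefore fails after $j$ pairs with probability at most $2kN^22^{-j}$, and the expected number of rounds is $O(\log n)$. ∎

**Speed requires a premium.** While an episode is running, all clearing signals so far are negative. A policy is therefore a function of its random seed and the demand history. Extend it arbitrarily past termination. Let $\mathcal F_t$ be generated by the seed and the first $t$ demand vectors.

Given $\mathcal F_{t-1}$, the $\xi_i$ are independent and uniform on intervals $[\ell_i,\ell_i+\sigma_i]$. Let $q_t$ minimize $\mathbb E[G(q)\mid\mathcal F_{t-1}]$. This minimum is at most $k$. With $x_i$ as in Lemma 4 for this posterior, define
$$e_t=\mathbb E[G(p_t)-G(q_t)\mid\mathcal F_{t-1}],\qquad A_t=A_{t-1}+\sum_i\sigma_ix_i(p_t),\qquad A_0=0 .$$
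Thus $e_t\ge0$ is the premium paid in round $t$, and $A_t$ is the cumulative depth probed beyond known lower bounds. For a horizon $T$, put
$$I_t=\mathbf 1\{A_{t-1}<n/16\},\qquad\mathcal E=\sum_{t\le T}\mathbb E[I_te_t].$$

**Lemma 8.** *For large $N$, every policy satisfies*
$$\Pr(\tau_1\le T)\le\frac{16T}N+16\sqrt{\frac{2T\mathcal E}n}+Ne^{-k}.$$
*Also, for every $\varepsilon_0\le1$ and every $t$,*
$$\mathbb E\big[I_t\mathbf 1\{t\le\tau_{\varepsilon_0}\}\,w\,G(p_t)\big]\ge\mathbb E[I_tG(p_t)]-1/N .\tag{9}$$

*Proof.* In each round, $\ell_i+\sigma_ix_i(p_t)$ is the rebate $d_i$ clipped to bidder $i$'s interval. It is at least $\min\{d_i,\xi_i\}$ and at least the next lower bound. By induction on $t$, $A_t\ge\sum_i\min\{d_i,\xi_i\}$, where $d$ denotes the rebates of round $t$.

Equation (8) implies $\theta\ge\mu-G(p_t)$, and so
$$\sum_i\min\{d_i,\xi_i\}=N\theta-\sum_i(d_i-\xi_i)_+=(N-1)\theta+\mu-G(p_t)\ge N\big(\mu-G(p_t)\big).$$
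Hence $G(p_t)\ge\mu-A_t/N$.

The volume of a simplex gives
$$\Pr(\mu<k/8)\le N(k/8)^k/k!\le Ne^{-k}.$$
Outside this event, $A_t<n/16$ implies that the first $t$ gaps all exceed $k/16\ge1$. This proves (9), because $w\ge1$, $G\le2n^2$, and $2n^2Ne^{-k}\le1/N$ for large $N$. It also shows that
$$\Pr(\tau_1\le T)\le\Pr(A_T\ge n/16)+Ne^{-k}.$$

All bundles in position $l$ contain item $(l-1)N+1$. Lemma 4 with $\Lambda=1$ therefore gives $\sum_ix_i(q_t)\le k$. Its second part, Cauchy–Schwarz, and $\sigma_i\le1$ give
$$A_t-A_{t-1}\le k+\sum_i\sigma_i|x_i(p_t)-x_i(q_t)|\le k+\sqrt{2ne_t}.$$
Another application of Cauchy–Schwarz yields
$$\mathbb E\sum_{t\le T}I_t(A_t-A_{t-1})\le kT+\sqrt{2nT\mathcal E}.$$
The sum on the left is at least $n/16$ whenever $A_T\ge n/16$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1(b) and (c).* Let $U^\star=\min_\pi U_1(\pi)$. Posting the flat price forever gives $U^\star\le2k/(1-\gamma)$ when $\gamma<1$.

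Alternatively, post the flat price once and apply Lemma 7 to the unweighted prior, with $\Lambda=1$, discount one, and $\zeta=\rho_0$. The total expected gap is $O(k\sqrt n\log n)$. Weighting at most doubles this cost, and discounting and termination only reduce it. Hence, for every $\gamma$,
$$U^\star=O(\sqrt n\log^2n).$$

Let $\pi$ be $\alpha$-optimal, so that all its $U_t$ are finite. For any $\mathcal F_{t-1}$-measurable price $\hat q_t$, put
$$\hat c_t=\mathbb E\big[\mathbf 1\{t\le\tau_{\varepsilon_0}\}\,w\,G(\hat q_t)\big].$$
One available deviation posts $\hat q_t$ in round $t$ and in all later rounds. Thus $(1-\gamma)U_t\le\alpha\hat c_t$, which is also trivially true at $\gamma=1$. Summing $c_t=U_t-\gamma U_{t+1}$ gives
$$\sum_{t\le T}c_t=(1-\gamma)\sum_{t\le T}U_t+\gamma(U_1-U_{T+1})\le\alpha\Big(\sum_{t\le T}\hat c_t+U^\star\Big).\tag{10}$$

For part (b), take $\alpha=1$. Let $\hat q_t=q_t$ when $I_t=1$, and $\hat q_t=p_t$ otherwise. By (9), $w\le1+2/n$, and $\mathbb E[G(q_t)]\le k$,
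$$c_t-\hat c_t\ge\mathbb E[I_tG(p_t)]-\frac1N-\Big(1+\frac2n\Big)\mathbb E[I_tG(q_t)]\ge\mathbb E[I_te_t]-\frac3N .$$
So (10) gives $\mathcal E\le U^\star+3$ whenever $T\le N$. For a small absolute constant $c'>0$, take
$$T=\Big\lfloor c'\min\Big\{N,\frac n{U^\star+3}\Big\}\Big\rfloor .$$
Lemma 8 gives $\Pr(\tau_1\le T)\le1/2$. By the two bounds on $U^\star$, $T+1$ is both $\Omega((1-\gamma)n/\log n)$ and $\Omega(\sqrt n/\log^2n)$. This proves (b).

For part (c), let $\hat q_t$ be the flat price, so that $\hat c_t\le2k$. By (9), $\mathbb E[I_te_t]\le c_t+1/N$. Then (10) gives
$$\mathcal E\le\alpha(2kT+U^\star)+1\qquad\text{for }T\le N.$$
With $T=\lfloor c'\sqrt n/(\alpha\log^2n)\rfloor$, we have $T\mathcal E=O(c'n)$. For small enough $c'$, Lemma 8 again gives $\Pr(\tau_1\le T)\le1/2$. ∎

### A.5 Analysis of the Bayesian One-Step Rule

*Proof of Proposition 2.* As in Appendix A.3, exact-clearing feedback is determined by demand. Condition on $\mathcal F_{t-1}$, and write $g=\mathbb E\,G(p_t)$ and $\phi=\mathbb E\,G(q_t)\le k$. If the auction has already cleared, let it repeat its last price, so that $e_t=0$.

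Otherwise, the variables $Y_i=(\min\{d_i,1\}-\xi_i)_+$ are independent and lie in $[0,1]$. Let $Y=\sum_iY_i$. By (8), $G(p_t)$ equals $Y+\mu$ plus a constant. Equation (8) also shows that $G(p_t)$ is at least the sum of $(d_i-\xi_i)_+$ outside a best schedule. Hence $\mathbb EY\le g+k$.

The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$, together with $Y_i^2\le Y_i$, gives
$$\mathbb Ee^{-2\lambda(Y-\mathbb EY)}\le e^{2\lambda^2(g+k)}.$$
Since $\mu\in[0,k]$, Hoeffding's lemma gives $\mathbb Ee^{-2\lambda(\mu-\mathbb E\mu)}\le e^{\lambda^2k^2/2}$. Using Jensen's inequality, the optimality of $p_t$ for the score, and Cauchy–Schwarz in turn,
$$e^{-\lambda\phi}\le\mathbb Ee^{-\lambda G(q_t)}\le\mathbb Ee^{-\lambda G(p_t)}\le\exp\big(-\lambda g+\lambda^2(g+k+k^2/4)\big).$$
Thus $e_t=g-\phi\le\lambda(e_t+2k+k^2/4)$. For $\lambda\le1/2$ and $k\ge8$, this gives $e_t\le\lambda k^2$, and so $\mathcal E\le\lambda k^2T$.

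Apply Lemma 8 with $T=\lfloor c'\min\{N,\sqrt{n/\lambda}/k\}\rfloor$ and a small constant $c'>0$. It gives $\Pr(\tau_1\le T)\le1/2$. ∎
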